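# Exact exponential rate for the average performance of the ℓ₀ approximation in a Gaussian dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malgouyres and Nikolova found the leading term, for vanishing tolerance and fixed dimension, of the probability that data uniform on a ball have a $K$-sparse approximation in a dictionary. We remove the smallness of the tolerance for $N\times M$ Gaussian dictionaries, when $K<N\le M$ grow proportionally, the error is measured in $\ell_p$ and the data are uniform on an $\ell_q$ ball, $1\le p,q\le\infty$. The dictionary is drawn once and then held fixed. For every value of the normalized tolerance, the exponential rate of the probability converges in probability to a variational formula of Parisi type. For $p=q=2$, this rate is strictly below that of the earlier leading term, and the gap vanishes with the tolerance.

**Résumé**

Pour un dictionnaire gaussien, une erreur $\ell_p$ et des données uniformes sur une boule $\ell_q$, nous déterminons le taux exponentiel de la probabilité d'une approximation $K$-parcimonieuse, à toute tolérance normalisée, lorsque $K<N\le M$ croissent proportionnellement.

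## 1. The ℓ₀ approximation when the tolerance is not small

Let $A$ be an $N\times M$ matrix of rank $N$, $\|\cdot\|$ a norm and $\tau>0$. For $d\in\mathbb R^N$, write $\operatorname{val}(\mathcal P_d)$ for the value of
$$(\mathcal P_d):\qquad \text{minimize }\ \ell_0(u)=\#\{j:u_j\ne0\}\quad\text{subject to }\ \|Au-d\|\le\tau. \tag{1}$$
The set $\{\operatorname{val}(\mathcal P_d)\le K\}$ is a union of tubes of radius $\tau$ around the spaces $\mathcal A_J$ spanned by sets $J$ of $K$ columns. For $d$ uniform on the ball of radius $\theta$ of a second norm, Malgouyres and Nikolova [11] proved that
$$\mathbb P_d\big(\operatorname{val}(\mathcal P_d)\le K\big)=\overline C_K(\tau/\theta)^{N-K}(1+o(1))\qquad\text{as }\tau/\theta\to0, \tag{2}$$
where $\overline C_K$ is a sum with one term per tube. They name the main limitation themselves: the remainder depends on the dictionary and the dimension, and is controlled only at tolerances smaller than those of practice. At larger tolerances the intersections of the tubes matter.

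In high dimension and for the Euclidean norm, Akçakaya and Tarokh [2] and Mulayoff and Michaeli [13] bound this probability from above by summing over the tubes. The latter also give sufficient conditions, which do not match, for block dictionaries. Nakanishi-Ohno et al. [14] predict the error for a typical datum and a Gaussian dictionary by the replica method. Rigorous variational formulas have recently been obtained for the related Ising and spherical perceptrons [15]; see also [5]. Such formulas describe typical disorder, whereas (2) measures a set of rare data for a fixed dictionary. To our knowledge, the exponential size of that set had not been determined.

We use Guerra's interpolation [8], the Aizenman–Sims–Starr scheme [1] with a spherical cavity step as in [6], and Panchenko's ultrametricity and synchronization [16,17]. Paths serve as order parameters as in [12], and integrating some variables at a prescribed level of a cascade is an idea found in [7]. The main additional ingredient is Lemma 3, a concavity property that survives the integration over log-concave data. It builds on the control representation of [3]. A related convexity along paths, for Ising spins, appears in [4].

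## 2. Main results

The entries of $A$ are independent standard Gaussians. We fix $p,q\in[1,\infty]$ and $t>0$, take $\|\cdot\|=\|\cdot\|_p$, and let $d$ be uniform on $\{\|d\|_q\le\theta\}$. As $M\to\infty$, we assume that
$$N/M\to\alpha\in(0,1],\qquad K/M\to s\in(0,\alpha),\qquad \tau/\theta=t\,N^{1/p-1/q}. \tag{3}$$
The symbol $\mathbb P_d$ denotes probability over $d$ with $A$ fixed, and $|\cdot|$ is the Euclidean norm. Put $\varphi_*(y)=|y/t|^p$ and $\psi(y)=|y|^q$, where $|y|^\infty$ means $0$ on $[-1,1]$ and $+\infty$ elsewhere.

For a standard Gaussian variable $\mathsf g$, define
$$\mathcal T_{x,v}f(y)=\frac1x\log \mathbb E\,e^{xf(y+\sqrt v\,\mathsf g)},\qquad \mathcal D_\mu f(y)=\log\int_{\mathbb R} e^{f(y+z)-\mu\psi(z)}\,dz, \tag{4}$$
with $\mathcal T_{0,v}f(y)=\mathbb Ef(y+\sqrt v\,\mathsf g)$.

A *path* is a function $\sigma=\sum_{j=0}^kv_j\mathbf 1_{[x_j,\infty)}$ with *levels* $0=x_0<\dots<x_k$ and *jumps* $v_j\ge0$. We set $\mathcal T_\sigma=\mathcal T_{x_0,v_0}\circ\dots\circ\mathcal T_{x_k,v_k}$ and factor it as $\mathcal T_\sigma^{\le1}\circ\mathcal T_\sigma^{>1}$, according to whether $x_j\le1$ or $x_j>1$.

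Let $\varphi\ge0$ be convex, $Q\ge0$, $\lambda,\mu,\kappa>0$ and $\nu\in\mathbb R$. For paths $\sigma,\rho$ with $\rho(\infty)=1$, put
$$\Phi(\rho)=\big[\mathcal T^{\le1}_{Q\rho}\,\mathcal D_\mu\,\mathcal T^{>1}_{Q\rho}(-\lambda\varphi)\big](0),\qquad \Psi=\Big[\mathcal T_\sigma\Big(y\mapsto\big(\tfrac{y^2}{4\kappa}-\nu\big)_+\Big)\Big](0), \tag{5}$$
$$\mathcal F(\rho)=\alpha\big(\Phi(\rho)+\lambda+\mu\big)+\Psi+\kappa+\nu s-\frac12\int_0^\infty\big(\sigma(\infty)-\rho\sigma\big)\,dx. \tag{6}$$
Finally, taking the infimum over parameters for which $\Psi<\infty$, let
$$\mathcal V_\varphi(Q)=\inf_{\lambda,\mu,\kappa,\nu,\sigma}\ \sup_\rho\ \mathcal F(\rho). \tag{7}$$

**Theorem 1.** *For Gaussian $A$, all $p,q\in[1,\infty]$ and all $t>0$, under (3),*
$$\frac1N\log\mathbb P_d\big(\operatorname{val}(\mathcal P_d)\le K\big)\longrightarrow\mathcal R(t):=\frac1\alpha\sup_{Q\ge0}\mathcal V_{\varphi_*}(Q)-\log\big(2\,\Gamma(1+\tfrac1q)(eq)^{1/q}\big) \tag{8}$$
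*in probability with respect to $A$. For $q=\infty$, the last logarithm is $\log2$.*

For $p=q=2$, almost surely $\overline C_K=\binom MK V_{N-K}V_K/V_N$, where $V_n$ is the volume of the Euclidean unit ball of $\mathbb R^n$ [11, §4.2]. With $\mathsf H(x)=-x\log x-(1-x)\log(1-x)$, the leading term in (2) has the rate
$$\mathcal R_0(t)=\alpha^{-1}\mathsf H(s)+\tfrac12\mathsf H(s/\alpha)+(1-s/\alpha)\log t. \tag{9}$$

**Theorem 2.** *In the setting of Theorem 1 with $p=q=2$, we have $\mathcal R(t)<\mathcal R_0(t)$ for every $t>0$, and $\mathcal R(t)-\mathcal R_0(t)\to0$ as $t\to0$.*

The proof of Theorem 1, in Section 5, has three steps.

(i) For a smooth $\varphi$ and coefficients of norm $\sqrt Q$, an interpolation bounds the volume from above by (7).

(ii) Adding one column at a time bounds it from below by a limit of values of $\mathcal F$. Concavity shows that the limiting $\rho$ is a maximizer, so the bounds agree.

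(iii) Geometric properties of $A$, valid for all data at once, remove the smoothing and the constraint on $Q$.

## 3. Meaning of the results

(a) *Scope.* Formula (2) is an asymptotic equivalent, for every dictionary and pair of norms. Theorem 1 allows every $t$, but it requires Gaussian dictionaries, the regime (3) and $\ell_p$, $\ell_q$ norms, and it gives the probability up to a factor $e^{o(N)}$. Neither statement contains the other. Rescaling columns does not change (1), so Theorem 1 also covers independent columns uniform on the sphere.

(b) *What is gained.* Intersections of tubes of all orders are accounted for in (8). In the Euclidean case, the leading term of (2) is exponentially too large at every fixed tolerance, and its rate is recovered as $t\to0$.

(c) *The role of the norms.* The constant $\overline C_K$ involves volumes of high-dimensional sections and projections. In (8) the norms enter only through two functions of one variable. The scaling in (3) is the one at which the two balls have comparable volume radii.

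(d) *The data.* The data are integrated after the coefficients are optimized and before the dictionary is averaged. This is why $\mathcal D_\mu$ sits inside the composition (5), at level $1$.

## 4. The Euclidean example

### 4.1. A closed form for Φ

Let $p=q=2$. Then $\mathcal D_\mu=\frac12\log(\pi/\mu)+\mathcal T_{1,1/(2\mu)}$. Let $v_j$ be the jumps of $Q\rho+\frac1{2\mu}\mathbf 1_{[1,\infty)}$, and put $\chi_j=\frac{t^2}{2\lambda}+\sum_{i\ge j}x_iv_i$. Gaussian integration gives
$$\Phi(\rho)=\frac12\log\frac\pi\mu-\frac{v_0}{2\chi_1}-\sum_{j=1}^k\frac1{2x_j}\log\frac{\chi_j}{\chi_{j+1}}.$$

### 4.2. Proof of Theorem 2

Take $\theta=1$. Almost surely, each tube $E_J$ has probability
$$m=\frac{V_K}{V_N}\int_{y\in\mathbb R^{N-K},\,|y|\le t}(1-|y|^2)_+^{K/2}\,dy.$$
Splitting the integral at $|y|=t/2$ for the upper bound, we get
$$(1-t^2)_+^{K/2}\le\frac{\binom MKm}{\overline C_Kt^{N-K}}\le2^{K-N}+(1-t^2/4)_+^{K/2}.$$
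The union bound now gives $\mathcal R<\mathcal R_0$.

Let $t\le1/2$, $j=\#(J\setminus J')$ and $r=\operatorname{dist}(d,\mathcal A_{J\cap J'})$. The event $E_J\cap\{r\le\sqrt t\}$ has probability at most $C^Nt^{N-K+j/2}$. Given $d$ and the columns in $J$, the columns in $J'\setminus J$ project onto a uniform $j$-dimensional subspace of $\mathcal A_{J\cap J'}^\perp$. So $E_{J'}$ has conditional probability at most $C^N(t/r)^{N-K}$. Hence, with $C$ absolute,
$$\mathbb E\,\mathbb P_d(E_J\cap E_{J'})\le C^Nm\,\big(t^{j/2}+t^{(N-K)/2}\big).$$

Fix a small $\varepsilon>0$ and remove from each $E_J$ all the $E_{J'}$ with $j\ge\varepsilon N$. If $t$ is small enough, Markov's inequality shows that the probabilities of the remaining sets sum to at least $\frac12\binom MKm$, with probability tending to one. A datum lies in at most $\sum_{j<\varepsilon N}\binom Mj^2$ of these sets. Thus $\mathcal R(t)\ge\mathcal R_0(t)+\frac12\log(1-t^2)-2\mathsf H(\alpha\varepsilon)/\alpha$. Let $t\to0$ and then $\varepsilon\to0$. ∎

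## 5. Proof of Theorem 1

In Sections 5.1–5.4, $Q\ge0$ is fixed and $\varphi$ is a *smooth loss*: convex, nonnegative and $C^3$, with $\varphi''$ and $\varphi'''$ bounded. Let $A_i$ be the rows of $A$. For a unit vector $u$, write
$$y_i=d_i+\sqrt Q\,A_i\cdot u,\qquad\mathcal L(d,u)=\sum_i\varphi(y_i),\qquad\psi(d)=\sum_i\psi(d_i).$$

### 5.1. Concavity of Φ

Let $\rho$ have a positive jump at level $1$. Choose $r_*\in(\rho(1-),\rho(1))$, and put $\gamma(r)=\operatorname{Leb}\{x:\rho(x)\le r\}$ for $0\le r<1$. The operators $\mathcal T_{x,\cdot}$ form a semigroup, and $\mathcal D_\mu$ commutes with $\mathcal T_{1,v}$. Hence $\Phi(\rho)=f(0,0)$, where
$$\partial_rf+\tfrac Q2\big(f''+\gamma f'^2\big)=0,\qquad f(1,\cdot)=-\lambda\varphi,\qquad f(r_*-,\cdot)=\mathcal D_\mu f(r_*,\cdot). \tag{10}$$
Let $Y_0=0$ and $dY=Q\gamma f'\,dr+\sqrt Q\,dB$. At time $r_*$, let $Y$ make a jump $z$ with density proportional to $e^{f(r_*,Y+z)-\mu\psi(z)}$. Put $\vartheta(r)=\alpha Q\,\mathbb Ef'(r,Y_r)^2$.

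**Lemma 3.** *The function $\vartheta$ is nondecreasing. It is Lipschitz on each side of $r_*$, uniformly in $\rho$. For every path $\tilde\rho$ with $\tilde\rho(\infty)=1$,*
$$\alpha\Phi(\tilde\rho)\le\alpha\Phi(\rho)-\frac12\int_0^\infty\vartheta(\rho(x))\,(\tilde\rho-\rho)(x)\,dx. \tag{11}$$

*Proof.* Keep $r_*$ fixed, and let $\gamma$ range over the nonnegative step functions on a fixed grid containing $r_*$. We show by backward induction that $f''\ge-\lambda\|\varphi''\|_\infty$ and that $f(r,y)$ is jointly concave in $(y,\gamma)$.

The first property persists because the second derivative of $\mathcal T_{x,v}f$ or $\mathcal D_\mu f$ is a tilted mean of $f''$ plus a nonnegative variance term. The operator $\mathcal D_\mu$ preserves joint concavity because marginals of log-concave functions are log-concave [19]. On a cell $[r,r']$ where $\gamma=x>0$, Itô's formula gives
$$f(r,y)=\sup_b\mathbb E\Big[f\Big(r'-,\ y+\sqrt Q(B_{r'}-B_r)+Q\int_r^{r'}b\Big)-\frac Q{2x}\int_r^{r'}b^2\Big],$$
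over adapted square-integrable $b$. Since $b^2/x$ is jointly convex, joint concavity persists. The case $x=0$ follows by continuity.

Away from $r_*$, the process $f'(r,Y_r)$ has differential $\sqrt Qf''dB$. It remains a martingale across $r_*$, since $(\mathcal D_\mu f)'$ is the tilted mean of $f'$. This proves the assertions on $\vartheta$.

Differentiating (10) in $\gamma$ and using the Feynman–Kac formula, the derivative of $\alpha f(0,0)$ in the direction $\tilde\gamma-\gamma$ is $\frac12\int(\tilde\gamma-\gamma)\vartheta\,dr$. Suppose first that $\tilde\rho(1-)\le r_*\le\tilde\rho(1)$. Then the same $r_*$ serves for both paths, and concavity gives
$$\alpha\Phi(\tilde\rho)-\alpha\Phi(\rho)\le\frac12\int_0^1(\tilde\gamma-\gamma)\vartheta\,dr=\frac12\int_0^\infty\!\!\int_{\tilde\rho(x)}^{\rho(x)}\vartheta(r)\,dr\,dx.$$
As $\vartheta$ is nondecreasing, (11) follows.

For general $\tilde\rho$, consider $\eta\mapsto\Phi((1-\eta)\rho+\eta\tilde\rho)$. It is continuous on $[0,1]$ by dominated convergence. For $\eta<1$ the path has a positive jump at level $1$. By the first case, the function therefore lies locally below an affine function that touches it at $\eta$. A continuous function with this property is concave. The local inequality at $\eta=0$ thus extends to $\eta=1$. ∎

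### 5.2. Cascades and Gibbs measures

Fix $\beta>1$ and levels $0=x_0<\dots<x_k<\beta$, one of which is $1$. Let $(w_\omega)$ be the Ruelle probability cascade on the leaves of the tree $\mathbb N^k$, with parameters $x_j/\beta$. Attach independent marks to the nodes, identically distributed at each depth. Let $F_\omega$ be a function of the marks from the root to $\omega$, with $e^{\beta F}$ integrable given the root mark. Set $F_k=F$ and $F_{j-1}=x_j^{-1}\log\mathbb E_je^{x_jF_j}$, where $\mathbb E_j$ integrates the mark at depth $j$. We use the following consequences of the Bolthausen–Sznitman invariance [18, §3].

**(C1)** $\mathbb E\log\sum_\omega w_\omega e^{\beta F_\omega}=\beta\,\mathbb EF_0$. Given the root mark, the variance of this logarithm is bounded in terms of the $x_j/\beta$.

**(C2)** Two leaves sampled with weights proportional to $w_\omega e^{\beta F_\omega}$ share exactly the depths with $x_j\le U$, where $U$ is uniform on $(0,\beta)$. Given $U$, their marks are generated successively with the tilts $e^{x_j(F_j-F_{j-1})}$, independently once the branches separate.

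A path with these levels defines a Gaussian field on the leaves, by summing marks whose variances are its jumps.

*The systems.* Let $\pi_0=c_0^{-1}e^{-\mu_0\psi}$ be a probability density on $\mathbb R$. Take a Poisson number of rows with mean $\alpha'M$, where $\alpha'\le\alpha$. Each row carries a Gaussian vector $A_i$ and, at each node of level $1$, an independent $\pi_0$ variable. A leaf $\omega$ reads a data vector $d^\omega$ at its ancestor of level $1$.

A configuration is a triple $(\omega,J,u)$, with $u$ a unit vector supported in $J$. Put
$$X=M^{-1}\big(\mathcal L(d^\omega,u),\ \psi(d^\omega),\ \#J\big).$$
For two configurations, let $R=u\cdot u'$, and let $I\in\{0,1\}$ indicate that they share their node of level $1$. Given a finite measure $P$ on the pairs $(J,u)$, let $Z=\sum_\omega w_\omega\int e^HdP$, where
$$H=-\beta MG(X)+\beta\sqrt M\,h_\omega\cdot u-\beta M^{3/4}\sum_{j\le3}\xi_jX_j+M^{3/8}\sum_{n\ge1}2^{-n}\xi_{n+3}\,g_n. \tag{12}$$
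The ingredients are as follows.

- $G$ is convex and nondecreasing in $X_1,X_2$, with bounded first and second derivatives on $[0,\infty)^2\times[0,1]$.
- The $M$ coordinates of $h_\omega$ are independent copies of the field of a fixed path.
- The $g_n$ are independent centered Gaussian fields with covariances $\bar R^n$, where $\bar R=(R+3I)/4$.
- The $\xi_j$ are parameters, later averaged independently and uniformly over $[1,2]$.

Each $g_n$ is the sum of a root mark and of independent marks at level $1$. So (C1) and (C2) apply given the $A_i$. We write $\langle\cdot\rangle$ for the Gibbs average over independent replicas $l=1,2,\dots$

*Adding rows.* Adding a fixed number of independent rows multiplies $e^H$ by a weight $\mathsf w$ with
$$\exp\Big(-C\beta\sum_{i\text{ new}}\big(\varphi(y_i)+\psi(d_i)\big)\Big)\le \mathsf w\le1. \tag{13}$$
Denote the new average by $\langle\cdot\rangle_{\mathsf w}$. For a new row, put $\Lambda=|d_i|+|A_i\cdot u|$ and $m=\varepsilon^{-1}\log(\langle e^{2\varepsilon\Lambda}\rangle/\langle \mathsf w\rangle)$, with $\varepsilon<\mu_0/2$. Splitting at $\Lambda=m$ gives $\langle\Lambda^n\rangle_{\mathsf w}\le m^n+C_n$. Since $-\log\langle \mathsf w\rangle\le-\langle\log \mathsf w\rangle$, we obtain
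$$\mathbb E\langle\Lambda^n\rangle_{\mathsf w}+\mathbb E\,|\log\langle \mathsf w\rangle|^n\le C_n\beta^n. \tag{14}$$

By Mecke's formula [10], the expected Gibbs average of a sum over $j$-tuples of distinct rows is $(\alpha'M)^j\,\mathbb E\langle\cdot\rangle_{\mathsf w}$, with $j$ rows added. Hence row averages of polynomially bounded functions, such as $X_1$ and $X_2$, have bounded moments. In particular, the terms in $\xi$ change $\mathbb E\log Z$ by $o(M)$.

Moreover $\operatorname{Var}\log Z=O(M)$, uniformly for $\xi_j\in[0,3]$. Indeed, (C1) bounds the variance given the $A_i$ and the Gaussian root marks. The conditional mean is controlled by the Gaussian Poincaré inequality and the Poisson Poincaré inequality [10]. The latter bounds a variance by $\alpha'M$ times the mean square effect of one added row, to which (14) applies.

**Lemma 4.** *There are sets $\Xi_M$ of parameters $\xi$, of probability tending to one, with the following property. Every sequence $(M,\xi)$ with $M\to\infty$ and $\xi\in\Xi_M$ has a subsequence along which, under $\mathbb E\langle\cdot\rangle$, $X$ tends in probability to a constant $\bar X$ and*
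$$(R_{ll'},I_{ll'})_{l\ne l'}\Longrightarrow\big(\rho(U_{ll'}),\mathbf 1_{U_{ll'}\ge1}\big)_{l\ne l'}. \tag{15}$$
*Here $\rho:[0,\beta)\to[0,1]$ is nondecreasing, and $(U_{ll'})$ is the continuous cascade array with entries uniform on $(0,\beta)$.*

*Proof.* For $j\le3$, $\log Z$ is convex in $\xi_j$, with derivative $-\beta M^{3/4}\langle X_j\rangle$. Integrating its second derivative shows that the Gibbs variance of $X_j$ is $O(M^{-3/4})$ on average. Comparing its derivative with difference quotients of step $\delta$ gives
$$\int_1^2\mathbb E\big|\langle X_j\rangle-\mathbb E\langle X_j\rangle\big|\,d\xi_j\le C(\delta+M^{-1/4}/\delta).$$
So $X$ concentrates on average over $\xi$.

The kernel $\bar R$ has unit diagonal, and the fluctuations of $\log Z$ are $o(M^{3/4})$. Under these two conditions, the last term of (12) enforces the Ghirlanda–Guerra identities asymptotically, on average over $\xi$ [16, §3.2]. They say that, given the array of $n$ replicas, $\bar R_{1,n+1}$ has law $\frac1n(\operatorname{law}(\bar R_{12})+\sum_{l=2}^n\delta_{\bar R_{1l}})$. Markov's inequality, with countably many test functions, yields the sets $\Xi_M$.

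A bounded, exchangeable, positive semidefinite array satisfying these identities is nonnegative and ultrametric. Off the diagonal, it has the law of a nondecreasing function of $(U_{ll'})$, and step functions correspond to finite cascades [16, Ch. 2]. Apply this to a limit of $\bar R$.

Both $I=\mathbf 1_{\bar R\ge1/2}$ and $R=4\bar R-3I$ are continuous functions of $\bar R$ on its range. By (C2), $I_{12}$ has mean $1-1/\beta$. This gives (15), with $\rho$ nondecreasing on each side of $1$.

The array $R$ also satisfies the identities, so it too is nonnegative and ultrametric. If $U_{13}<1\le U_{12}$, then $U_{23}=U_{13}$, and so $R_{12}\ge\min(R_{13},R_{23})=R_{13}$. The law of $(U_{12},U_{13})$ dominates half the product law. Hence $\rho$ is nondecreasing across $1$ as well. ∎

Along such a subsequence, put $(\lambda,\mu',\nu)=\nabla G(\bar X)$ and $\mu=\mu_0+\mu'$. Extend $\rho$ by $1$ on $[\beta,\infty)$. Choose paths $\rho_n\to\rho$ a.e., with final value $1$, levels below $\beta$ and a positive jump at $1$. Let $\vartheta_n$ be the associated functions of Section 5.1. Define
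$$S_{ll'}=\frac{Q\lambda^2}M\sum_i\varphi'(y_i^l)\varphi'(y_i^{l'}),\qquad W=\frac\lambda M\sum_i\Big(Q\varphi''(y_i)-\sqrt Q\,(A_i\cdot u)\,\varphi'(y_i)\Big).$$

**Lemma 5.** (i) *The limit $\bar\Phi=\lim\Phi(\rho_n)$ exists, and for one added row $\mathbb E\log\langle \mathsf w\rangle\to\beta(\bar\Phi-\log c_0)$.*

(ii) *Let $\alpha'=\alpha$. Along a subsequence of $n$, $\vartheta_n\circ\rho_n$ tends a.e. to a nondecreasing function $\sigma$, equal on $[\beta,\infty)$ to a constant $T\le C\beta^2$. Jointly with (15), $S_{ll'}\Rightarrow\sigma(U_{ll'})$ for $l\ne l'$, while $S_{ll}\to T$ and $W\to D:=\int_0^\infty(T-\rho\sigma)\,dx$.*

*Proof.* We use a transfer principle. For bounded $\mathsf w$, we have $\mathbb E\langle \mathsf w\rangle^j=\mathbb E\langle \mathsf w^1\cdots \mathsf w^j\rangle$. So the limit law of the replicas $(\mathsf w^l)_l$ determines that of $\langle \mathsf w\rangle$. The same holds jointly with bounded averages over two replicas.

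Here $\mathsf w=\exp(-\beta\sum_{\rm new}(\lambda\varphi+\mu'\psi)+o_P(1))$, and the conditional law of the new rows, evaluated on the replicas, depends continuously on $(R,I)$. The arrays of our systems as $M\to\infty$, and those of the cascades with paths $\rho_n$ as $n\to\infty$, share the limit (15). Therefore $\mathbb E\log\langle \mathsf w\rangle$ has the same limit in both settings. So does $\mathbb E\langle\cdot\rangle_{\mathsf w}$, for continuous polynomially bounded functions of the new rows and of $(R_{12},I_{12})$. Uniform integrability comes from (14), whose proof also applies to the cascades. Now (C1) gives (i).

Extend the two pieces of $\vartheta_n$ by constants to functions $\vartheta_n(\cdot,0)$ and $\vartheta_n(\cdot,1)$ on $[0,1]$. They are bounded by $C\beta^2$, by (14), and equi-Lipschitz, by Lemma 3. Pass to uniform limits $\vartheta(\cdot,0),\vartheta(\cdot,1)$, and put $\sigma(x)=\vartheta(\rho(x),\mathbf 1_{x\ge1})$.

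In the $n$th cascade, the tilted marks of a row follow the process $Y$ of Section 5.1. By (C2) and the martingale property, $\alpha Q\lambda^2\varphi'(y_i^1)\varphi'(y_i^2)$ has conditional mean $\vartheta_n(\rho_n(U))$ given $U$. Distinct rows are conditionally independent. Expand the square below and apply Mecke's formula and the transfer principle; the terms with a repeated row are $O(1/M)$. We get
$$\lim_M\mathbb E\big\langle(S_{12}-\vartheta(R_{12},I_{12}))^2\big\rangle=\lim_n\mathbb E\big(\vartheta_n(\rho_n(U))-\vartheta(\rho_n(U),\mathbf 1_{U\ge1})\big)^2=0.$$
The same computation with one replica shows that $S_{11}\to T$ and that $W$ tends to a constant, both in $L^2$. Gaussian integration by parts in the $A_i$ gives $\mathbb E\langle W\rangle=\beta\,\mathbb E\langle S_{11}-R_{12}S_{12}\rangle+o(1)$. So that constant is $D$. ∎

### 5.3. The upper bound

**Proposition 6.** *Let $\mathcal U$ be a deterministic set of at most $e^{CM}$ unit vectors with $\ell_0(u)\le K$. For any parameters in (7),*
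$$\frac1M\log\int_{\mathbb R^N}e^{-\mu\psi(d)-\lambda\min_{\mathcal U}\mathcal L(d,\cdot)}\,dd\le\sup_\rho\mathcal F(\rho)-\alpha(\lambda+\mu)+o_P(1). \tag{16}$$

*Proof.* Adding a row changes the logarithm by an amount bounded in $L^2$: keep the old minimizer for each $d$ and use Jensen's inequality. By the Efron–Stein inequality, it suffices to bound the expectation. We may also replace $N$ by a Poisson variable of mean $\alpha M$.

Use a cascade with the levels of $\sigma$ and the level $1$, and take $\beta$ above them. For $\eta\in[0,1]$, consider (12) with $\mu_0=\mu$, $G=\lambda X_1$, $\alpha'=\eta\alpha$, the field of the path $(1-\eta)\sigma$, and counting measure on $\mathcal U$. Let $F(\eta)$ be $\mathbb E\log Z/(\beta M)$, averaged over $\xi$.

By (C1), $F(1)+\alpha\log c_0$ is at least the expected left side of (16), up to $o(1)$. For $u\in\mathcal U$,
$$\sqrt M\,h\cdot u\le\kappa M+\nu K+\sum_{j\le M}\big(h_j^2/(4\kappa)-\nu\big)_+.$$
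So (C1), with truncation and monotone convergence, gives $F(0)\le\Psi+\kappa+\nu s+C/\beta+o(1)$.

Differentiating the Poisson law and integrating by parts in $h$, we find that $F'(\eta)$ is the average over $\xi$ of
$$\frac\alpha\beta\,\mathbb E\log\langle \mathsf w\rangle-\frac\beta2\Big(\sigma(\infty)-\mathbb E\langle R_{12}\,\sigma_{12}\rangle\Big).$$
Here $\sigma_{12}$ is the covariance of the field of $\sigma$ at the two leaves. By (C2), it has the law of $\sigma(U)$. The displayed quantity is bounded uniformly in $M,\xi,\eta$.

Along a subsequence from Lemma 4, the rearrangement inequality gives $\limsup\beta\,\mathbb E\langle R_{12}\sigma_{12}\rangle\le\int_0^\beta\rho\sigma$. With Lemma 5(i) and the approximating paths $\rho_n$, we conclude that
$$\limsup_MF'(\eta)\le\sup_\rho\Big[\alpha\Phi(\rho)-\frac12\int_0^\infty(\sigma(\infty)-\rho\sigma)\Big]-\alpha\log c_0.$$
Integrate in $\eta$, using Fatou's lemma, and let $\beta\to\infty$. ∎

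### 5.4. The lower bound

**Proposition 7.** *Let $\varepsilon>0$ and $v<\mathcal V_\varphi(Q)$. Consider the set of $d$ such that $\psi(d)\le(1+\varepsilon)N$ and $\mathcal L(d,u)\le(1+\varepsilon)N$ for some unit $u$ with $\ell_0(u)\le(1+\varepsilon)K$. With probability tending to one, its volume is at least $e^{vM}$.*

*Proof. Step 1: penalization.* For $L'\ge L\ge1$, put $g(z)=L^{-1}\log(1+e^{L^2z})\ge Lz_+$ and
$$G(X)=g(X_1-\alpha)+g(X_2-\alpha)+L'(X_3-s)^2.$$
Use (12) with $\mu_0=1/L$, $\alpha'=\alpha$, $h=0$ and only the levels $0,1$. Let $P=P_M$ be $2^{-M}$ times the sum, over nonempty $J$, of the uniform probability on the unit sphere of $\mathbb R^J$. Write $F_M=\mathbb E\log Z$.

Restricting to one $J$ of size $\lceil sM\rceil$, Jensen's inequality gives $F_M\ge-C\beta M-o(M)$, with $C$ independent of $L'$ and $\beta$. Since $P_M$ has mass at most one, $\log Z\le\langle H\rangle$. Hence $L'\,\mathbb E\langle(X_3-s)^2\rangle\le C+o(1)$. Fix $L'$ so large that every limit in Lemma 4 satisfies $b:=\bar X_3\ge s/2$.

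*Step 2: one more column.* Going from $M$ to $M+1$ adds a Gaussian column $(a_i)$ and a Poisson$(\alpha)$ number of rows. Fix $B\ge1$, and keep only the configurations
$$(\omega,J,(u,0))\qquad\text{and}\qquad\Big(\omega,\ J\cup\{M+1\},\ \big(\sqrt{1-z^2/M}\,u,\ z/\sqrt M\big)\Big),\quad|z|\le B.$$
In the second family, $u$ is uniform and $z$ is independent of it, with density proportional to $(1-z^2/M)^{\#J/2-1}$. When $\#J/M\to b$, this density tends to $\sqrt{b/2\pi}\,e^{-bz^2/2}$, uniformly on $[-B,B]$.

On these configurations, the covariance of the last term of (12) differs by $O(M^{-1/4})$ from its value at size $M$. By Gaussian interpolation, we may keep the old term at a cost $o(1)$. Thus $F_{M+1}-F_M\ge\mathbb E\log\langle\Omega\rangle-o(1)$, where $\Omega$ is the total relative weight of the extensions of $(\omega,J,u)$.

By convexity, $G(X)-\nabla G(X)\cdot X\le G(0)$. The first family alone therefore gives $\Omega\ge c\exp(-C\beta\sum_{\rm new}(\varphi+\psi))$. So the increments are bounded below uniformly in $\xi$, and the negative part of $\log\langle\Omega\rangle$ is uniformly integrable.

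Now follow a subsequence from Lemma 4. For the old rows, Taylor's formula and the moment bounds give, uniformly in $|z|\le B$,
$$\lambda\,\Delta\mathcal L=z\mathsf h+\tfrac12z^2W+o_P(1),\qquad \mathsf h=\lambda\sqrt{Q/M}\sum_ia_i\varphi'(y_i).$$
Here the cubic remainder and $M^{-1}\sum_i(a_i^2-1)\varphi''(y_i)$ are both $O_P(M^{-1/2})$. Given the old system, $\mathsf h$ is Gaussian with covariance $S$.

If $MX$ changes by $\Delta=O_P(1)$, then $MG(X)$ changes by $\nabla G(\bar X)\cdot\Delta-c_*+o_P(1)$, where, by convexity,
$$c_*=\nabla G(\bar X)\cdot\bar X-G(\bar X)\ge\alpha(\lambda+\mu')+\nu s-G(\alpha,\alpha,s).$$
The linear term in $\xi$ changes by $o_P(1)$. Put $\kappa=D/2+b/(2\beta)>0$. By Lemma 5,
$$\Omega=\frac{e^{\beta c_*+o_P(1)}}2\prod_{i\text{ new}}e^{-\beta(\lambda\varphi(y_i)+\mu'\psi(d_i))}\Big[1+e^{-\beta\nu}\sqrt{\frac b{2\pi}}\int_{-B}^Be^{-\beta z\mathsf h-\beta\kappa z^2}dz\Big].$$

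*Step 3: passage to cascades.* Replace the bracket by its minimum with $B$, written $e^{\beta f_B(\mathsf h)}$. More precisely, truncate $\Omega$ at $B/2$ times $e^{\beta c_*}$ times the product over the new rows. The truncated weight is bounded, so the transfer principle applies to the arrays $(R,I,S)$.

Choose paths $\sigma_n\downarrow\sigma$ a.e., with levels below $\beta$ and final value $T$. The recursion in (C1) is additive over independent marks. Therefore
$$\liminf\frac{F_{M+1}-F_M}\beta\ge c_*-\frac{\log2}\beta+\alpha(\bar\Phi-\log c_0)+\lim_n\mathcal T_{\sigma_n}f_B(0).$$
The last sequence is nondecreasing, because variance moves to higher levels and $\mathcal T_{x,v}$ increases with $x$. We may thus replace its limit by any fixed term and then let $B\to\infty$. The functions $f_B$ increase to
$$\frac1\beta\log\big(1+e^{\beta(y^2/4\kappa-\nu')}\big)\ge\Big(\frac{y^2}{4\kappa}-\nu'\Big)_+,\qquad\nu'=\nu+\frac1{2\beta}\log\Big(1+\frac{\beta D}b\Big).$$
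Let $\Psi_n$ be the value of $\Psi$ at $(\sigma_n,\kappa,\nu')$. By monotone convergence, for every $n$,
$$\liminf\frac{F_{M+1}-F_M}\beta\ge c_*-\frac{\log2}\beta+\alpha(\bar\Phi-\log c_0)+\Psi_n. \tag{17}$$

*Step 4: comparison with (7).* Apply Lemma 3 at $\rho_n$ and pass to the limit. This gives $\alpha\Phi(\tilde\rho)\le\alpha\bar\Phi-\frac12\int\sigma(\tilde\rho-\rho)$ for every $\tilde\rho$. Testing (7) with $(\lambda,\mu,\kappa,\nu',\sigma_n)$ yields
$$\mathcal V_\varphi(Q)\le\alpha(\bar\Phi+\lambda+\mu)+\Psi_n+\kappa+\nu's-\frac D2+\frac12\int_0^\infty(\sigma_n-\sigma). \tag{18}$$
Recall that $\mu-\mu'=1/L$, $G(\alpha,\alpha,s)=2\log2/L$, $\kappa-D/2\le1/(2\beta)$, $D\le C\beta^3$ and $b\ge s/2$. Combining (17) and (18), and letting $n\to\infty$, we get
$$\liminf\frac{F_{M+1}-F_M}\beta\ge\mathcal V_\varphi(Q)-\alpha\log c_0-\frac3L-\frac{C\log(2\beta)}\beta.$$
If some $\Psi_n$ is infinite, this follows from (17) alone. The bound does not depend on the subsequence. By Lemma 4 and the uniform lower bound on the increments, it holds after averaging over $\xi$. Summing over $M$, it holds for $F_M/(\beta M)$.

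*Step 5: volumes.* By (C1), $F_M/\beta\le\mathbb E\log\int e^{-M\min_{J,u}G(X)}\prod_i\pi_0(d_i)\,dd+o(M)$. Let $\beta\to\infty$, and return to $N$ rows as in Proposition 6. We obtain
$$\frac1M\log\int_{\mathbb R^N}e^{-\psi(d)/L-M\min_{J,u}G(X)}\,dd\ge\mathcal V_\varphi(Q)-\frac3L-o_P(1).$$
The region where $\min G\ge\sqrt L$ contributes at most $(2L)^Ne^{-M\sqrt L}$, which is negligible for large $L$. For large $L$ and $M$, its complement lies in the set of the proposition, and the integrand there is at most one. ∎

### 5.5. Return to $(\mathcal P_d)$

The next lemma is standard. Part (c) is a form of Kashin's theorem [9], uniform over the supports.

**Lemma 8.** *There is $C=C(\alpha,s)$ such that, with probability tending to one:*

(a) *$\|A\|_{2\to2}\le C\sqrt N$;*

(b) *$N|v|\le C\|Av\|_1$ whenever $\ell_0(v)\le K$;*

(c) *every $z\in\mathbb R^N$ is within $\ell_\infty$ distance $C|z|/\sqrt N$ of every $\mathcal A_J$ with $\#J=K$.*

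*Proof.* Part (a) is classical, and we work on that event.

The $K$-sparse unit vectors have an $\varepsilon$-net of size at most $2^M(3/\varepsilon)^K$. If one of them satisfies $\|Av\|_1\le\varepsilon N$, then some net point satisfies $\|Av\|_1\le C\varepsilon N$. For a given point this has probability at most $(C'\varepsilon)^N$. As $s<\alpha$, a small $\varepsilon$ gives (b).

For (c), by duality it suffices to exclude unit vectors $z\perp\mathcal A_J$ with $\|z\|_1\le\varepsilon\sqrt{K/2}$. Such a vector is within $\varepsilon$ of its restriction to its $\lceil K/2\rceil$ largest entries. It is thus within $2\varepsilon$ of a point $z'$ of a fixed net of size at most $2^N(3/\varepsilon)^{\lceil K/2\rceil}$, with $|z'|\ge1/2$. Then $|A_J^{\top}z'|\le C\varepsilon\sqrt N$, which has probability at most $(C'\varepsilon)^K$. For small $\varepsilon$, a union bound over $z'$ and $J$ concludes. ∎

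By homogeneity, take $\theta=N^{1/q}$ and $\tau=tN^{1/p}$. Let
$$\mathcal E=\{d:\psi(d)\le N,\ \operatorname{val}(\mathcal P_d)\le K\}.$$
By Stirling's formula, $N^{-1}\log\operatorname{vol}\{\psi(d)\le N\}$ tends to the last logarithm in (8). It remains to show that $M^{-1}\log\operatorname{vol}\mathcal E\to\sup_Q\mathcal V_{\varphi_*}(Q)$. We work on the event of Lemma 8.

*Smoothing.* Put $\hat\varphi_k(y)=\min_z\{\varphi_*(y+z)+kz^2\}$. This function is convex with Lipschitz derivative. Mollifying $(\hat\varphi_k-1/k)_+$ with a narrow symmetric kernel gives a smooth loss $\varphi_k$ with
$$\hat\varphi_k-1/k\le\varphi_k\le\hat\varphi_k\le\varphi_*.$$
For fixed $Q$ and fixed parameters in (7), we claim that
$$\limsup_{k\to\infty}\ \sup_\rho\mathcal F_{\varphi_k}(\rho)\le\sup_\rho\mathcal F_{\varphi_*}(\rho). \tag{19}$$

If $Q=0$, then $\Phi$ does not depend on $\rho$, and dominated convergence applies. If $Q>0$, fix $\rho$ and put $\rho_\varepsilon=(1-\varepsilon)\rho+\varepsilon\mathbf 1_{[x,\infty)}$, with $x=1/(2\lambda kQ\varepsilon)$. By Laplace's method, $\mathcal T_{x,Q\varepsilon}(-\lambda\varphi_*)\to-\lambda\hat\varphi_k$ locally uniformly as $\varepsilon\to0$, and these functions stay between $-C(1+y^2)$ and $0$. Dominated convergence through the other operators gives $\Phi_{\varphi_*}(\rho_\varepsilon)\to\Phi_{\hat\varphi_k}(\rho)$. The integral in (6) increases by at most $\varepsilon x\,\sigma(\infty)=\sigma(\infty)/(2\lambda kQ)$, whatever $\rho$ is. This proves (19).

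*Upper bound.* Let $v_*>\sup_Q\mathcal V_{\varphi_*}(Q)$. Every $d\in\mathcal E$ has a $K$-sparse $v$ with $\|d-Av\|_p\le\tau$. Then $\|Av\|_1\le(1+t)N$, so $|v|\le C(1+t)$ by Lemma 8(b).

For each $Q$ with $\sqrt Q\le C(1+t)$, use (19) to choose parameters and $k$ such that $\sup_\rho\mathcal F_{\varphi_k}<v_*$. Let $\mathcal U$ be a $\delta$-net of the $K$-sparse unit vectors. If $\big||v|-\sqrt Q\big|<\delta$, some $u\in\mathcal U$ satisfies $|v+\sqrt Q\,u|\le(1+\sqrt Q)\delta$. For the loss $\varphi_k$, Lemma 8(a) then gives
$$\mathcal L(d,u)\le N\big(1+Ck(1+Q)\delta^2\big).$$
For $\delta=\delta(Q)$ small enough, Proposition 6 and Markov's inequality bound the volume of these $d$ by $e^{v_*M}$, with probability tending to one. Finitely many such intervals cover the range of $|v|$. Hence $M^{-1}\log\operatorname{vol}\mathcal E\le v_*+o_P(1)$.

*Lower bound.* Fix $Q$, and let $d$ lie in the set of Proposition 7 for $\varphi_k$. Then $d+\sqrt Q\,Au=y+z$, with
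$$\sum_i\varphi_*(y_i)+k|z|^2\le(1+\varepsilon+1/k)N.$$
Restricting $u$ to the set $J$ of its $K$ largest entries changes it by at most $\sqrt\varepsilon$ in Euclidean norm. By Lemma 8(a) and (c), the $\ell_p$ distance from $d$ to $\mathcal A_J$ is at most
$$(1+\varepsilon+1/k)\,\tau+CN^{1/p}\big(k^{-1/2}+\sqrt{Q\varepsilon}\big).$$
Given $\delta>0$, we therefore have $d\in(1+\delta)\mathcal E$ once $k$ is large and $\varepsilon$ is small. Moreover $\mathcal V_{\varphi_k}\ge\mathcal V_{\varphi_*}$, since $\varphi_k\le\varphi_*$. So for every $v<\mathcal V_{\varphi_*}(Q)$, Proposition 7 gives $\operatorname{vol}\mathcal E\ge(1+\delta)^{-N}e^{vM}$ with probability tending to one. As $\delta$ and $Q$ are arbitrary, Theorem 1 follows. ∎
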